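\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,times}
\usepackage[round]{natbib}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Norm}{\mathcal{N}}
\newcommand{\ball}{\mathrm{B}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\hT}{\widehat{\mathcal{T}}}
\newcommand{\En}{\mathcal{E}}
\newcommand{\Cov}{\mathrm{Cov}}
\newcommand{\trace}{\operatorname{tr}}
\newcommand{\one}{\mathbf{1}}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}{Assumption}

\title{Global Convergence and Temperature-Uniform Sample Bounds\\ for Model Predictive Path Integral Control}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine when Model Predictive Path Integral Control (MPPI) converges globally on non-convex, non-smooth objectives with a separated global minimiser. Fiedler and Borghi proved semi-global convergence for this class, with parameters that depend on the initial distance $r$. We show that the mean-field iteration with nondecreasing inverse temperatures $\alpha_k$ converges to the minimiser, for every such objective and every initial point, if and only if $\sum_k(\alpha_k/(\alpha_0+\dots+\alpha_k))^2=\infty$. At a fixed low temperature, a descent condition at infinity characterises the uniformly continuous objectives for which convergence from almost every point holds and survives small perturbations. For the sampled iteration at a nondegenerate minimiser, we reduce the sample size for accuracy $\epsilon$ over $K$ steps with confidence $1-\delta$ from order $(K/\delta)e^{r^2/2}\epsilon^{-d}$ to order $(e^{r^2/2}+\epsilon^{-d})\log(K/\delta)$, uniformly over low temperatures. Under a radial descent condition, which covers common optimal control costs, we remove $r$ from the sample size altogether.
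\end{abstract}

\section{Introduction}\label{sec:intro}
Model Predictive Path Integral Control (MPPI) improves a control sequence by averaging Gaussian perturbations of it with Gibbs weights \citep{williams}. It needs only cost evaluations, and so it is often applied to costs that are neither convex nor smooth. For such costs, \citet{fb}, extending \citet{fhkm}, proved \emph{semi-global} convergence. If the initial guess is within distance $r$ of the global minimiser, then the mean-field iteration contracts to a point near the minimiser once the inverse temperature $\alpha$ exceeds a threshold that grows with $r$. The sampled iteration obeys a similar error bound for $K$ steps with probability $1-\delta$ if it uses $N\ge C(r,\gamma)e^{\gamma\alpha}K/\delta$ samples per step, where $\gamma>0$ is arbitrary. For a nondegenerate minimiser, accuracy $\epsilon$ and unit sampling covariance, their explicit sample size is of order
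\begin{equation}\label{eq:old}
(K/\delta)\,e^{r^2/2}\,\epsilon^{-d}.
\end{equation}
These guarantees require a bound on $r$, and in effect they ask the first batch of samples to hit the well of the minimiser. Our subject is when, and how, the dependence on $r$ can be removed.

\paragraph{Related Work}
The mean-field iteration is also known as Consensus Hopping \citep{fhkm} and as the soft proximal point algorithm \citep{naldi}. It is the Gaussian mean shift \citep{carreira} of the measure $e^{-\alpha f(y)}\,\mathrm dy$. \citet{naldi} prove that at a fixed temperature it converges to some stationary point of the free energy, and that the sampled version does so if the batches grow and the trajectory is bounded. They also show that the free energy of a quadratic plus a bounded function is convex, provided the sampling variance is exponentially large in $\alpha$. Global convergence is known for related methods that adapt a proximal parameter \citep{zhang}, or that also use a local solver and a rejection step \citep{lauga}. We keep the covariance fixed and adapt nothing to the iterates. On the finite-sample side, \citet{lei} bound the error of one step by a multiple of $(N\delta)^{-1/2}$ that deteriorates as $\alpha$ grows, and \citet{haug} obtains mean-field limits with constants that depend on $\alpha$ and on the horizon.

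We use several known techniques: the splitting behind the quantitative Laplace principle \citep{fkr}, the monotonicity of mean shift and its convergence through the \L ojasiewicz inequality \citep{yamasaki,naldi}, the avoidance of unstable fixed points \citep{lee}, the comparison of two nearby trajectories at a saddle \citep{jin}, and drift inequalities \citep{meyn}. Our radial condition (RD) is a derivative-free relative of a tail condition of \citet{jarner} for the Metropolis algorithm.

\paragraph{Contributions}
\emph{First}, under exactly the assumption of \citet{fb}, we characterise the cooling schedules for which mean-field MPPI converges globally (Theorem~\ref{thm:cooling}). \emph{Second}, we identify the condition on the objective that governs global convergence at a fixed temperature (Theorem~\ref{thm:fixed}). \emph{Third}, again under their assumption, we strengthen their finite-sample theorem. The sample size becomes independent of $\alpha$, logarithmic in $K/\delta$, and additive in the radius and the accuracy (Theorem~\ref{thm:semi}), and we prove corresponding lower bounds. \emph{Fourth}, under descent conditions at infinity, we prove that the sampled iteration succeeds from every initial point with a single sample size (Theorems~\ref{thm:radial} and~\ref{thm:general}).

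\paragraph{Outline}
Section~\ref{sec:setting} fixes the setting. Sections~\ref{sec:mf} and~\ref{sec:fs} state the mean-field and finite-sample results, Section~\ref{sec:oc} applies them to optimal control, and Section~\ref{sec:conclusion} discusses their limits. The proofs are in the supplementary material.

\section{MPPI and Assumptions on the Objective}\label{sec:setting}
Let $f:\R^d\to\R$ be Borel and bounded below, let $\Sigma$ be a symmetric positive definite matrix, and let $\alpha>0$. For independent $X,X_1,\dots,X_N\sim\Norm(x,\Sigma)$, put $Z_\alpha(x)=\E[e^{-\alpha f(X)}]$ and
\[
\hT_{\alpha,N}(x)=\frac{\sum_{i=1}^Ne^{-\alpha f(X_i)}X_i}{\sum_{i=1}^Ne^{-\alpha f(X_i)}},\qquad
\T_\alpha(x)=\frac{\E[e^{-\alpha f(X)}X]}{Z_\alpha(x)},\qquad
\En_\alpha(x)=-\frac1\alpha\log Z_\alpha(x).
\]
The \emph{MPPI iteration} is $\hat x_{k+1}=\hT_{\alpha,N}(\hat x_k)$, with fresh samples in each step. The \emph{mean-field iteration} is $x_{k+1}=\T_\alpha(x_k)$, and $\En_\alpha$ is the \emph{free energy}. We measure distances in the norm $|v|=\|\Sigma^{-1/2}v\|_2$ and write $\ball_r(x)$ for its closed balls. Our basic hypothesis is that of \citet{fb}.

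\begin{assumption}[Objective function]\label{ass:f}
The Borel function $f$ attains its global minimum $f_\ast$ at $x_\ast$ and is upper semicontinuous there. For each $\epsilon>0$ there is $S_\epsilon>0$ such that $f(y)\ge f_\ast+S_\epsilon$ whenever $|y-x_\ast|\ge\epsilon$.
\end{assumption}

Let $\omega(s)$ be the mass of $\ball_s(0)$ under $\Norm(0,\Sigma)$. For $\epsilon\in(0,1]$, choose $s_\epsilon>0$ such that $f\le f_\ast+\frac12S_{\epsilon/2}$ on $\ball_{s_\epsilon}(x_\ast)$, and set
\begin{equation}\label{eq:astar}
p_\epsilon=\omega(s_\epsilon),\qquad
\alpha^\star(r,\epsilon)=\frac{2}{S_{\epsilon/2}}\Big(\frac{r^2}2+\log\frac{4(r+\sqrt d+1)}{\epsilon\,p_\epsilon}\Big).
\end{equation}
We call $x_\ast$ \emph{nondegenerate} if, near $x_\ast$, the function $f-f_\ast$ lies between two positive multiples of $|\cdot-x_\ast|^2$. In that case one can take $S_\epsilon\asymp\epsilon^2$ and $p_\epsilon\asymp\epsilon^d$.

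Some results use one of the following conditions, which concern only the behaviour of $f$ at infinity.

\begin{assumption}[Descent at infinity]\label{ass:d}\leavevmode
\begin{enumerate}
\item[(D)] There are $R,s,\kappa>0$ such that for every $y$ with $|y-x_\ast|\ge R$ there is $z\in\R^d$ with
\[
\sup_{\ball_s(z)}f\le f(y)-\kappa\,(1+|z-y|^2).
\]
\item[(RD)] There are $R,s,\ell,\eta>0$ such that for every $y$ with $|y-x_\ast|\ge R$,
\[
\sup_{\ball_s(z)}f\le f(y)-\eta,\qquad\text{where } z=y-\ell\,\frac{y-x_\ast}{|y-x_\ast|}.
\]
\end{enumerate}
\end{assumption}

Clearly (RD) implies (D). Under Assumption~\ref{ass:f}, so does \emph{quadratic growth}, meaning $\liminf_{|y|\to\infty}f(y)/|y|^2>0$: take $z=x_\ast$. Both conditions allow discontinuities and infinitely many local minima. For example, $|y|+2\sin^2|y|$ satisfies (RD) with $\ell=\pi$. Condition (D) does not restrict the direction of $z-y$, so it also allows winding valleys.

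\section{Global Convergence in Mean-Field}\label{sec:mf}
At a fixed temperature, Assumption~\ref{ass:f} alone does not give global convergence, as Theorem~\ref{thm:fixed}(ii) will show. It is natural to let $\alpha$ increase along the iteration. The semi-global theorem does not settle this case, because the iterates may move away from $x_\ast$ faster than its region of attraction grows. Our first result says exactly which schedules prevent this.

\begin{theorem}\label{thm:cooling}
Fix $d$ and $\Sigma$, let $0<\alpha_0\le\alpha_1\le\cdots$, and consider $x_{k+1}=\T_{\alpha_k}(x_k)$. Then $x_k\to x_\ast$ for every $f$ satisfying Assumption~\ref{ass:f} and every $x_0\in\R^d$ if and only if
\begin{equation}\label{eq:criterion}
\sum_{k=0}^\infty\Big(\frac{\alpha_k}{\alpha_0+\dots+\alpha_k}\Big)^2=\infty .
\end{equation}
If \eqref{eq:criterion} fails, there is a Lipschitz function $f$ satisfying Assumption~\ref{ass:f}, smooth and strongly convex near $x_\ast$, such that $|x_k|\to\infty$ for all $x_0$ in a half-space.
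\end{theorem}

Thus one schedule, chosen without any knowledge of $f$, $x_0$ or a target accuracy, gives convergence to the exact minimiser. For $\alpha_k=\exp(ck^\beta)$ with $c>0$ and $0<\beta\le1$, the ratio in \eqref{eq:criterion} is of order $k^{\beta-1}$, so the criterion holds exactly when $\beta\ge\frac12$. Polynomial and logarithmic schedules fail. Mean-field MPPI must therefore be cooled sufficiently fast, whereas simulated annealing must be cooled sufficiently slowly \citep{hajek}. The series arises from Hardy's inequality: the descent of the free energy bounds $\sum_k|x_{k+1}-x_k|^2/\alpha_k$, while escaping the minimiser requires $|x_k-x_\ast|\gtrsim\sqrt{\alpha_k}$.

We now return to a fixed temperature and ask which objectives admit a threshold independent of $x_0$.

\begin{theorem}\label{thm:fixed}
Let $f$ satisfy Assumption~\ref{ass:f}.
\begin{enumerate}
\item[(i)] If (D) holds, there is $\bar\alpha=\bar\alpha(f,\Sigma)$ such that for every $\alpha\ge\bar\alpha$ the map $\T_\alpha$ has a fixed point $m_\alpha$ whose basin of attraction is open and has full Lebesgue measure. In this basin the convergence is geometric, and $m_\alpha\to x_\ast$ as $\alpha\to\infty$. If $f$ has quadratic growth, the basin is all of $\R^d$.
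\item[(ii)] If $f$ is uniformly continuous and (D) fails, then for every $\eta>0$ there is an $\eta$-Lipschitz function $\psi$ with $\sup|\psi|\le\eta$ and the following properties. The objective $f+\psi$ satisfies Assumption~\ref{ass:f} with the same minimiser. For every sufficiently large $\alpha$, there are points $y$ arbitrarily far from $x_\ast$ such that its mean-field map sends $\ball_2(y)$ into $\ball_{3/2}(y)$.
\end{enumerate}
\end{theorem}

Condition (D) persists, with $\kappa/2$ in place of $\kappa$, under perturbations bounded by $\kappa/4$. For uniformly continuous $f$, it is therefore \emph{equivalent} to the conclusion of (i) holding for all admissible objectives in a uniform neighbourhood of $f$. The proof of (i) does not rely on contraction far from $x_\ast$. Instead, (D) makes $Z_\alpha$ strictly subharmonic outside a ball that does not depend on $\alpha$, and so every fixed point there is unstable.

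\section{Finite-Sample Results}\label{sec:fs}
The factor $e^{\gamma\alpha}$ in the earlier sample size is the price of comparing $\hT_{\alpha,N}$ with $\T_\alpha$. Comparing $\hT_{\alpha,N}$ directly with $x_\ast$ avoids it.

\begin{theorem}\label{thm:semi}
Let $f$ satisfy Assumption~\ref{ass:f}, and let $r>0$, $\rho,\epsilon\in(0,1]$, $\delta\in(0,1)$ and $K\ge1$. Suppose that $\alpha\ge\max\{\alpha^\star(r,\rho),\alpha^\star(1,\epsilon)\}$ and
\begin{equation}\label{eq:newN}
N\ \ge\ \frac{8e^{r^2/2}}{p_\rho}\log\frac4\delta+\frac{14}{p_\epsilon}\log\frac{4K}\delta .
\end{equation}
Then for every $\hat x_0\in\ball_r(x_\ast)$, with probability at least $1-\delta$,
\[
|\hat x_1-x_\ast|\le\max\{\rho|\hat x_0-x_\ast|,\epsilon\}\qquad\text{and}\qquad|\hat x_k-x_\ast|\le\epsilon\quad\text{for }2\le k\le K.
\]
\end{theorem}

Since $\rho$ and $\epsilon$ are arbitrary, this implies the trajectory bound of \citet[Section~4]{fb}, now with one sample size for all large $\alpha$. For a nondegenerate minimiser, the product \eqref{eq:old} is replaced by the sum $e^{r^2/2}\log(4/\delta)+\epsilon^{-d}\log(4K/\delta)$. The threshold on $\alpha$ is then of order $r^2+\epsilon^{-2}\log(2/\epsilon)$, a logarithmic factor above their explicit one. Among guarantees that hold for all large $\alpha$, both terms of the sum are needed.

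\begin{proposition}\label{prop:lower}
Let $\Sigma=I$ and $f(y)=\min\{1,|y|^2\}(1+e^{-y^{(1)}})$, where $y^{(1)}$ is the first coordinate. This function satisfies Assumption~\ref{ass:f} with the nondegenerate minimiser $0$. There is a universal constant $r_0$ with the following property. Let $\hat x_0=(r,0,\dots,0)$ with $r\ge r_0$, and let $N\ge2$, $k\ge1$ and $\epsilon,\delta\in(0,\frac12]$. If $\Pb(|\hat x_k|\le\epsilon)\ge1-\delta$ for arbitrarily large $\alpha$, then
\[
N\ge\max\Big\{\tfrac1{11}\,e^{(r-r_0)^2/2},\ \tfrac12\,\epsilon^{-d}\log\tfrac1\delta\Big\}.
\]
\end{proposition}

So a temperature-uniform sample size that is independent of $r$ requires a further hypothesis. Condition (RD) is sufficient, with no upper bound on the growth of $f$.

\begin{theorem}\label{thm:radial}
Let $f$ satisfy Assumption~\ref{ass:f} and (RD). There are $\bar\alpha,C,c>0$, depending only on $f$ and $\Sigma$, such that for all $\epsilon\in(0,1]$, $\alpha\ge\max\{\bar\alpha,\alpha^\star(1,\epsilon)\}$, $N\ge2$, $k\ge0$ and $\hat x_0\in\R^d$,
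\[
\Pb\big(|\hat x_{k+2}-x_\ast|>\epsilon\big)\le\exp\Big(C|\hat x_0-x_\ast|-ck\min\{\alpha,\sqrt{\log N}\}\Big)+Ce^{-cp_\epsilon N}.
\]
\end{theorem}

Hence $N=\mathcal O(p_\epsilon^{-1}\log(2/\delta))$ samples give confidence $1-\delta$ from every initial point and at each sufficiently late time. If $\alpha\ge\sqrt{\log N}$ and $r=|\hat x_0-x_\ast|$, the transient lasts $\mathcal O(1+(r+\log(1/\delta))/\sqrt{\log N})$ steps. The total number of evaluations is thus linear in $r$, against $e^{r^2/2}$ in \eqref{eq:old}. The order $r/\sqrt{\log N}$ is optimal. Indeed, one step advances in a fixed direction by at most the largest of $N$ standard Gaussians, whose positive part has mean at most $\sqrt{2\log(N+1)}$. For $r>1$ and any $f$ and $\alpha$, Markov's inequality then gives $\Pb(|\hat x_k-x_\ast|\le1)\le k\sqrt{2\log(N+1)}/(r-1)$.

Under the weaker condition (D), averaging over distant wells may stall the mean-field iteration. If $f$ has bounded slope on large scales, the sampling noise resolves these stalls, and the exceptional null set of Theorem~\ref{thm:fixed}(i) disappears.

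\begin{theorem}\label{thm:general}
Let $f$ satisfy Assumption~\ref{ass:f} and (D), and suppose that for some $L$,
\begin{equation}\label{eq:coarse}
|f(y)-f(y')|\le L(1+|y-y'|)\qquad\text{for all }y,y'\in\R^d.
\end{equation}
There is $\bar\alpha=\bar\alpha(f,\Sigma)$ such that for each $\alpha\ge\bar\alpha$ there are $C,c>0$, depending only on $f$, $\Sigma$ and $\alpha$, with
\[
\Pb\big(|\hat x_{k+2}-x_\ast|>\epsilon\big)\le C\exp\Big(C|\hat x_0-x_\ast|-\frac{ck}{\log^2N}\Big)+Ce^{-cp_\epsilon N}
\]
for all $\hat x_0\in\R^d$, $k\ge0$, $N\ge2$ and all $\epsilon\in(0,1]$ with $\alpha^\star(1,\epsilon)\le\alpha$. Conversely, if a Lipschitz function $f$ satisfies Assumption~\ref{ass:f} but not (D), then this conclusion fails for the perturbations $f+\psi$ of Theorem~\ref{thm:fixed}(ii).
\end{theorem}

Finally, with growing batches, Theorem~\ref{thm:cooling} carries over to the sampled iteration. The batches in our proof grow at least doubly exponentially, so the statement is only qualitative.

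\begin{corollary}\label{cor:cooling}
For every nondecreasing schedule satisfying \eqref{eq:criterion} there are sample sizes $N_k$, depending only on the schedule, such that $\hat x_{k+1}=\hT_{\alpha_k,N_k}(\hat x_k)$ converges almost surely to $x_\ast$ for every $f$ satisfying Assumption~\ref{ass:f} and every $\hat x_0\in\R^d$.
\end{corollary}

\section{Applications to Optimal Control}\label{sec:oc}
Consider a system $\mathsf s_{t+1}=F(\mathsf s_t,a_t)$ with Borel dynamics and a given initial state. Let the cost of the input sequence $a=(a_0,\dots,a_{T-1})\in\R^d$ be
\[
J(a)=\sum_{t=0}^{T-1}\big(a_t^\top Qa_t+c_t(\mathsf s_t,a_t)\big),
\]
where $Q$ is symmetric positive definite and the $c_t$ are bounded and Borel, for instance saturated tracking errors and collision indicators. Then
\begin{equation}\label{eq:oc}
J(a)=a^\top Ha+b(a),\qquad\text{with $H$ symmetric positive definite and $b$ satisfying \eqref{eq:coarse}.}
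\end{equation}
The same form arises for a linear system with a positive definite LQR cost plus bounded or Lipschitz penalties.

\begin{corollary}\label{cor:oc}
Let $f=J$ have the form \eqref{eq:oc} and satisfy Assumption~\ref{ass:f}, as is the case if $J$ is continuous with a unique minimiser. Then for all large $\alpha$ the mean-field iteration converges to $m_\alpha$ from every initial guess, and the sampled iteration satisfies the bound of Theorem~\ref{thm:radial}.
\end{corollary}

In the plain LQR problem, changing the initial state only translates $J$ and adds a constant. One pair $(\alpha,N)$ with $N=\mathcal O(\epsilon^{-d}\log(2/\delta))$ therefore serves all initial states and all initial guesses, and only the number of iterations depends on them.

\section{Conclusion}\label{sec:conclusion}
We have given an exact criterion on the cooling schedule, and a robustly exact criterion on the objective, under which the semi-global convergence of MPPI becomes global. We have also obtained sample sizes that do not depend on the temperature or, under (RD), on the initial guess. Some limitations remain. The sample sizes are exponential in the dimension. Proposition~\ref{prop:lower} concerns guarantees that hold for arbitrarily large $\alpha$, and it does not exclude gains from averaging at a tuned temperature, as studied by \citet{dragomir}. The constants in Theorem~\ref{thm:general} grow very quickly with $\alpha$, and we do not know whether they can be made uniform. Lastly, all results concern one optimisation problem, and their closed-loop consequences remain to be worked out.

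\subsection*{Generative AI Use}
The results and the text of this paper were produced by an AI system.

\begin{thebibliography}{99}\small
\bibitem[Absil et~al.(2005)]{absil} P.-A. Absil, R. Mahony, and B. Andrews. Convergence of the iterates of descent methods for analytic cost functions. \emph{SIAM J. Optim.}, 16(2):531--547, 2005.
\bibitem[Carreira-Perpi\~n\'an(2015)]{carreira} M.~\'A. Carreira-Perpi\~n\'an. A review of mean-shift algorithms for clustering. arXiv:1503.00687, 2015.
\bibitem[Dragomir et~al.(2026)]{dragomir} R.-A. Dragomir, F. Portier, and V. Priser. Importance sampling optimization with Laplace principle. arXiv:2604.02882, 2026.
\bibitem[Fiedler and Borghi(2026)]{fb} C. Fiedler and G. Borghi. Semi-global convergence and finite-sample error bounds for model predictive path integral control. arXiv:2611.26406, 2026.
\bibitem[Fornasier et~al.(2024)]{fkr} M. Fornasier, T. Klock, and K. Riedl. Consensus-based optimization methods converge globally. \emph{SIAM J. Optim.}, 34(3):2973--3004, 2024.
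\bibitem[Fornasier et~al.(2026)]{fhkm} M. Fornasier, H. Huang, J. Klemenc, and G. Malaspina. From consensus-based optimization to evolution strategies: Proof of global convergence. arXiv:2602.11677, 2026.
\bibitem[Hajek(1988)]{hajek} B. Hajek. Cooling schedules for optimal annealing. \emph{Math. Oper. Res.}, 13(2):311--329, 1988.
\bibitem[Haug(2026)]{haug} K. Haug. Quantitative mean-field limits for recent variants of consensus-based optimization. arXiv:2610.02901, 2026.
\bibitem[Jarner and Hansen(2000)]{jarner} S.~F. Jarner and E. Hansen. Geometric ergodicity of Metropolis algorithms. \emph{Stochastic Process. Appl.}, 85(2):341--361, 2000.
\bibitem[Jin et~al.(2017)]{jin} C. Jin, R. Ge, P. Netrapalli, S.~M. Kakade, and M.~I. Jordan. How to escape saddle points efficiently. In \emph{International Conference on Machine Learning}, 2017.
\bibitem[Lauga et~al.(2026)]{lauga} G. Lauga, C. Molinari, and S. Vaiter. Proximal basin hopping: global optimization with guarantees. arXiv:2605.18364, 2026.
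\bibitem[Lee et~al.(2019)]{lee} J.~D. Lee, I. Panageas, G. Piliouras, M. Simchowitz, M.~I. Jordan, and B. Recht. First-order methods almost always avoid strict saddle points. \emph{Math. Program.}, 176:311--337, 2019.
\bibitem[Lei et~al.(2026)]{lei} C. Lei, D. Ne\v si\'c, and Y. Pu. Finite sample guarantees of MPPI: suboptimality, sample complexity and closed-loop guarantees. arXiv:2611.22142, 2026.
\bibitem[Meyn and Tweedie(2009)]{meyn} S. Meyn and R.~L. Tweedie. \emph{Markov Chains and Stochastic Stability}. Cambridge University Press, second edition, 2009.
\bibitem[Naldi et~al.(2026)]{naldi} E. Naldi, H. Labarri\`ere, C. Molinari, and S. Villa. Convergence of zeroth-order proximal point algorithms in the high-temperature regime. arXiv:2605.11929, 2026.
\bibitem[Williams et~al.(2018)]{williams} G. Williams, P. Drews, B. Goldfain, J.~M. Rehg, and E.~A. Theodorou. Information-theoretic model predictive control: Theory and applications to autonomous driving. \emph{IEEE Trans. Robot.}, 34(6):1603--1622, 2018.
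\bibitem[Yamasaki and Tanaka(2023)]{yamasaki} R. Yamasaki and T. Tanaka. Convergence analysis of mean shift. arXiv:2305.08463, 2023.
\bibitem[Zhang et~al.(2024)]{zhang} M. Zhang, F. Han, Y.~T. Chow, S. Osher, and H. Schaeffer. Inexact proximal point algorithms for zeroth-order global optimization. arXiv:2412.11485, 2024.
\end{thebibliography}

\appendix
\section{Supplementary Material}

\paragraph{Notation}
Both iterations commute with the change of variables $y\mapsto\Sigma^{-1/2}(y-x_\ast)$ and are unaffected by adding a constant to $f$. We therefore assume throughout that
\[
\Sigma=I,\qquad x_\ast=0,\qquad f_\ast=0 .
\]
We write $\ball_r=\ball_r(0)$ and $\gamma_x=\Norm(x,I)$. The letters $G,G_i$ denote independent standard Gaussian vectors, with density $\phi$, and the samples at $x$ are $X_i=x+G_i$. The Gibbs tilt $P_x=e^{-\alpha f}\gamma_x/Z_\alpha(x)$ has mean $\T_\alpha(x)$. The constants $C,c>0$ may change from line to line.

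\subsection{Mean-Field Analysis}
\subsubsection{Basic Estimates}
The following facts are standard. We include their short proofs.

\begin{lemma}\label{lem:basic}
Under Assumption~\ref{ass:f}, the following hold for all $x,x',z\in\R^d$ and $\alpha,s,\epsilon>0$.
\begin{enumerate}
\item[(i)] $\gamma_x(\ball_s(z))\ge\omega(s)e^{-|z-x|^2/2}$, and hence $Z_\alpha(x)\ge\omega(s)\exp(-\alpha\sup_{\ball_s(z)}f-|z-x|^2/2)$.
\item[(ii)] $|\T_\alpha(x)|\le\epsilon+e^{-\alpha S_\epsilon}(|x|+\sqrt d)/Z_\alpha(x)$.
\item[(iii)] $\log Z_\alpha(x')\ge\log Z_\alpha(x)+\frac12|\T_\alpha(x)-x|^2-\frac12|x'-\T_\alpha(x)|^2$.
\item[(iv)] $\log Z_\alpha$ is real analytic, $\nabla\log Z_\alpha(x)=\T_\alpha(x)-x$, and $\nabla\T_\alpha(x)=\Cov(P_x)$ is positive definite. The second derivatives of $\T_\alpha$ are the third central moments of $P_x$.
\end{enumerate}
\end{lemma}
\begin{proof}
By symmetry, $\gamma_x(\ball_s(z))=e^{-|z-x|^2/2}\int_{\ball_s}\cosh\langle u,z-x\rangle\,\phi(u)\,\mathrm du$, which gives (i). For (ii), split $\int|y|\,P_x(\mathrm dy)$ at $|y|=\epsilon$. For (iii), put $u=x'-x$ and apply Jensen's inequality to
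\[
Z_\alpha(x')/Z_\alpha(x)=\int e^{\langle y-x,u\rangle-|u|^2/2}\,P_x(\mathrm dy).
\]
Finally, $\log Z_\alpha(x)+|x|^2/2=\log\int e^{\langle x,y\rangle}e^{-\alpha f(y)}\phi(y)\,\mathrm dy$ is the log-Laplace transform of a positive density bounded by $\phi$. It is analytic, and its derivatives at $x$ are the cumulants of $P_x$. This gives (iv).
\end{proof}

\subsubsection{Cooling Schedules}
Put $t_k=\alpha_0+\dots+\alpha_k$ and $t_{-1}=0$. We prove sufficiency in a form that allows errors.

\begin{lemma}\label{lem:suff}
Let Assumption~\ref{ass:f} and \eqref{eq:criterion} hold, and let $x_{k+1}=\T_{\alpha_k}(x_k)+\xi_k$ with $\sum_k|\xi_k|^2<\infty$. Then $x_k\to0$.
\end{lemma}
\begin{proof}
A bounded schedule has $\alpha_k/t_k=\mathcal O(1/k)$, so \eqref{eq:criterion} forces $\alpha_k\to\infty$. Let $E_k=\En_{\alpha_k}(x_k)\ge0$. By Jensen's inequality, $\En_\alpha(x)$ is nonincreasing in $\alpha$. Lemma~\ref{lem:basic}(iii) therefore gives
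\[
E_{k+1}\le E_k-\frac{|\T_{\alpha_k}(x_k)-x_k|^2}{2\alpha_k}+\frac{|\xi_k|^2}{2\alpha_k}.
\]
Hence $E_k$ converges and $\sum_k|x_{k+1}-x_k|^2/\alpha_k<\infty$.

Define $h=|x_{k+1}-x_k|/\alpha_k$ on $(t_{k-1},t_k]$. Then $h\in L^2(0,\infty)$, and $\int_0^th\ge|x_k-x_0|$ for $t\in(t_{k-1},t_k]$. By Hardy's inequality,
\[
\sum_k\Big(\frac{\alpha_k}{t_k}\Big)^2\frac{|x_k-x_0|^2}{\alpha_k}\le\int_0^\infty\Big(\frac1t\int_0^th\Big)^2\mathrm dt\le4\int_0^\infty h^2<\infty .
\]
With \eqref{eq:criterion} and $\alpha_k\to\infty$, this shows that $\liminf_k|x_k|^2/\alpha_k=0$. By Lemma~\ref{lem:basic}(i),
\[
E_k\le\sup_{\ball_s}f+\frac{|x_k|^2/2-\log\omega(s)}{\alpha_k}.
\]
So $\lim_kE_k\le\sup_{\ball_s}f$ for all $s>0$, and upper semicontinuity gives $E_k\to0$.

For large $k$ we now have $2e^{-\alpha_kS_1}\le Z_{\alpha_k}(x_k)\le\gamma_{x_k}(\ball_1)+e^{-\alpha_kS_1}$. As $\gamma_x(\ball_1)\le e^{-(|x|-1)^2/2}$ for $|x|\ge1$, it follows that $|x_k|\le1+\sqrt{2\alpha_kS_1}$. Lemma~\ref{lem:basic}(ii) yields
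\[
|x_{k+1}|\le\epsilon+e^{-\alpha_k(S_\epsilon-E_k)}\big(1+\sqrt{2\alpha_kS_1}+\sqrt d\big)+|\xi_k| .
\]
The right-hand side tends to $\epsilon$, which is arbitrary.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:cooling}]
Lemma~\ref{lem:suff} gives sufficiency. Suppose that \eqref{eq:criterion} fails. We construct an infinite slope of finite height that carries the iterates away.

\emph{Step 1: The gradients.} Since $\alpha_k/t_k\to0$, we have $\lambda:=\inf_{k\ge1}t_{k-1}/t_k>0$. The sequence $b_k=\sqrt{\alpha_k}+t_k^{1/3}$ is nondecreasing, and $\mu_k=\sup_{j\ge k}b_j/t_j$ is finite and nonincreasing. For $j\ge k$,
\[
\frac{b_j^2}{t_j^2}=b_j^2\sum_{i>j}\big(t_{i-1}^{-2}-t_i^{-2}\big)\le\sum_{i>k}\frac{2\alpha_ib_i^2}{t_{i-1}^3}.
\]
Taking the supremum over $j$ and exchanging the order of summation, we obtain
\begin{equation}\label{eq:height}
\sum_k\alpha_k\mu_k^2\le\sum_{i\ge1}\frac{2\alpha_ib_i^2}{t_{i-1}^2}\le\frac4{\lambda^2}\sum_{i\ge1}\Big(\frac{\alpha_i^2}{t_i^2}+\frac{\alpha_i}{t_i^{4/3}}\Big)<\infty ,
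\end{equation}
where we used $\sum_{i\ge1}\alpha_it_i^{-4/3}\le\int_{t_0}^\infty t^{-4/3}\,\mathrm dt$.

\emph{Step 2: The objective.} For a parameter $A\ge\max\{1,\lambda b_0\}$, put $a_k=A+\sum_{j<k}\alpha_j\mu_j$. The sum is at least $t_{k-1}b_k/t_k$, so $a_k\ge\lambda b_k$ for all $k$, and $a_k\to\infty$. Since also $\mu_k\ge t_k^{-2/3}\ge b_k^{-2}$, we have
\begin{equation}\label{eq:poly}
\alpha_k\le\frac{a_k^2}{\lambda^2},\qquad\frac{\alpha_0\lambda^2}{a_k^2}\le\alpha_k\mu_k\le\frac{\mu_0a_k^2}{\lambda^2}.
\end{equation}
Let $g:\R\to(0,\infty)$ be the continuous function with $g(+\infty)=0$ that has slope $-4\mu_0$ on $(-\infty,a_0+2)$ and slope $-4\mu_k$ on $(a_k+2,a_{k+1}+2)$. It exists by \eqref{eq:height}, and it is convex and Lipschitz. The numbers $g(a_k)$ do not depend on $A$ and tend to $0$. Define
\[
F(y)=\frac{\lambda^2}8+g(y^{(1)}),\qquad f(y)=\min\{1,|y|^2\}\,F(y).
\]
Then $f$ is Lipschitz and satisfies Assumption~\ref{ass:f}. On $\ball_1$ it is a polynomial with Hessian $2F(0)I$ at $0$. We claim that, for large $A$ and all $k$,
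\begin{equation}\label{eq:barrier}
x^{(1)}\ge a_k\quad\Longrightarrow\quad\T_{\alpha_k}(x)^{(1)}\ge a_{k+1}.
\end{equation}
By induction, this gives $|x_k|\ge a_k\to\infty$ whenever $x_0^{(1)}\ge A$.

\emph{Step 3: The iteration for $F$.} Let $M(\tau)$ be the mean of the density on $\R$ proportional to $y\mapsto\exp(-\alpha_kg(y)-(y-\tau)^2/2)$. It increases in $\tau$, because $M'$ is the variance. Let $Y$ have this density for $\tau=a_k$. Integration by parts gives
\[
M(a_k)=a_k+\alpha_k\E[-g'(Y)],\qquad\mathrm{Var}(Y)=1-\alpha_k\Cov(Y,g'(Y))\le1,
\]
where the covariance is nonnegative since $g'$ is nondecreasing. If $M(a_k)\le a_{k+1}+1$, then Cantelli's inequality gives $\Pb(Y<a_{k+1}+2)\ge\frac12$, and thus $M(a_k)\ge a_k+2\alpha_k\mu_k$. In either case,
\[
M(\tau)\ge a_{k+1}+\epsilon_k\quad\text{for all }\tau\ge a_k,\qquad\text{where }\epsilon_k=\min\{1,\alpha_k\mu_k\}.
\]

\emph{Step 4: The well is negligible.} Let $x^{(1)}\ge a_k$. Since $0\le e^{-\alpha_kf}-e^{-\alpha_kF}\le\one_{\ball_1}$, the tilt $P_x$ is a mixture of the tilt for $F$, with weight $1-\pi$, and a probability measure on $\ball_1$, with weight
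\[
\pi\le\frac{\gamma_x(\ball_1)}{\int e^{-\alpha_kF}\,\mathrm d\gamma_x}\le2\exp\Big(\alpha_k\Big(\frac{\lambda^2}8+g(a_k)\Big)-\frac{(a_k-1)^2}2\Big).
\]
Here we restricted the denominator to $\{y^{(1)}\ge x^{(1)}\}$. We have $g(a_k)\le\lambda^2/8$ for all but finitely many $k$. By \eqref{eq:poly}, the first term of the exponent is therefore at most $a_k^2/4+C$, and $\pi\le Ce^{-a_k^2/8}$, with $C$ independent of $k$ and $A$. By Step~3,
\[
\T_{\alpha_k}(x)^{(1)}\ge(1-\pi)(a_{k+1}+\epsilon_k)-\pi\ge a_{k+1}+\epsilon_k-\pi(a_{k+1}+2).
\]
By \eqref{eq:poly}, $(a_{k+1}+2)/\epsilon_k\le Ca_k^4$. Since $a_k\ge A$, we get $\pi(a_{k+1}+2)\le\epsilon_k$ for all $k$ once $A$ is large. This proves \eqref{eq:barrier}.
\end{proof}

\subsubsection{Fixed Temperature}
We use three results from the literature.
\begin{enumerate}
\item[(R1)] \citep[Section~3]{fb}. Under Assumption~\ref{ass:f}, for each $r>0$ and all sufficiently large $\alpha$, the map $\T_\alpha$ is a $\frac12$-contraction of $\ball_r$ into itself. Its fixed point $m_\alpha\in\ball_r$ tends to $0$ as $\alpha\to\infty$.
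\item[(R2)] \citep[Theorem~3.2]{absil}. Let $V$ be real analytic and $\sigma>0$. Suppose that $V(x_k)-V(x_{k+1})\ge\sigma|\nabla V(x_k)|\,|x_{k+1}-x_k|$ for all $k$, and that $V(x_{k+1})=V(x_k)$ implies $x_{k+1}=x_k$. Then either $|x_k|\to\infty$ or $x_k$ converges.
\item[(R3)] \citep[Theorem~2]{lee}. Let $g:\R^d\to\R^d$ be $C^1$ with everywhere invertible Jacobian. Call a fixed point unstable if the Jacobian there has an eigenvalue of modulus greater than $1$. The initial points whose orbits converge to an unstable fixed point form a Lebesgue null set.
\end{enumerate}
The next lemma is the key estimate. Its left-hand side equals $d+\Delta Z_\alpha(x)/Z_\alpha(x)$, so for $b^2>2d$ it expresses the strict subharmonicity mentioned in Section~\ref{sec:mf}.

\begin{lemma}[Instability far from the minimiser]\label{lem:unstable}
Let Assumption~\ref{ass:f} and (D) hold, and let $b>0$. If $\alpha\ge\frac2\kappa\big(b^2+\log\frac2{\omega(s)}\big)$ and $|x|\ge R+b$, then
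\[
|\T_\alpha(x)-x|^2+\trace\nabla\T_\alpha(x)\ge b^2/2 .
\]
\end{lemma}
\begin{proof}
Choose $y\in\ball_b(x)$ with $f(y)\le\inf_{\ball_b(x)}f+\kappa/2$, and let $z$ be the point given by (D). We have $|z-x|^2/2\le|z-y|^2+b^2$ and $\alpha\kappa\ge1$. Lemma~\ref{lem:basic}(i) then gives $Z_\alpha(x)\ge\omega(s)\exp(-\alpha f(y)+\alpha\kappa-b^2)$. Therefore
\[
P_x(\ball_b(x))\le\frac{e^{-\alpha f(y)+\alpha\kappa/2}}{Z_\alpha(x)}\le\frac{e^{b^2-\alpha\kappa/2}}{\omega(s)}\le\frac12 .
\]
So $\int|u-x|^2P_x(\mathrm du)\ge b^2/2$. By Lemma~\ref{lem:basic}(iv), this integral is the left-hand side of the claim.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:fixed}]
\emph{Ad (i).} Starting from any $y$, apply (D) repeatedly. A move of length $l$ lowers $f$ by at least $\kappa(1+l^2)\ge\max\{\kappa,2\kappa l\}$. Since $f\ge0$, the ball $\ball_R$ is reached after finitely many moves, and $f(y)\ge2\kappa(|y|-R)$. By dominated convergence, $V=-\log Z_\alpha$ tends to infinity at infinity. By Lemma~\ref{lem:basic}(iii) and (iv), every orbit of $\T_\alpha$ is bounded and satisfies the hypotheses of (R2) with $\sigma=\frac12$. Hence it converges, and its limit is a fixed point.

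Take $b=2\sqrt d$ and any $r\ge R+b$. Let $\alpha$ be so large that (R1) and Lemma~\ref{lem:unstable} apply and $|m_\alpha|<r$. Every other fixed point $x$ lies outside $\ball_r$, so $\trace\nabla\T_\alpha(x)\ge2d$ and $x$ is unstable. By Lemma~\ref{lem:basic}(iv) and (R3), almost every orbit converges to $m_\alpha$. The basin is the union of the preimages of the interior of $\ball_r$ under the iterates of $\T_\alpha$, so it is open. Inside $\ball_r$, each step at least halves the distance to $m_\alpha$.

Now suppose that $f(y)\ge c|y|^2-C$ for all $y$. The relative entropy of $P_x$ with respect to $\gamma_x$ is nonnegative, which means that $\int f\,\mathrm dP_x\le\En_\alpha(x)$. For $\alpha\ge1$, Jensen's inequality and Lemma~\ref{lem:basic}(i) give
\[
c|\T_\alpha(x)|^2\le C+\En_\alpha(x)\le C'+|x|^2/(2\alpha),
\]
with $C'$ independent of $\alpha$. If also $\alpha\ge1/c$, then $|x_k|^2\le2C'/c+2^{-k}|x_0|^2$. Choosing $r^2>2C'/c$ above, we see that every orbit enters $\ball_r$.

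\emph{Ad (ii).} We may assume that $\eta\le\min\{1,S_1/2\}$. Given $n\ge1$, uniform continuity provides $s$ with $\sup_{\ball_s(z)}f\le f(z)+\frac1{2n}$ for all $z$. Since (D) fails for this $s$ and $\kappa=\frac1{2n}$, there are points $y_n$ of arbitrarily large norm with
\[
f(z)\ge f(y_n)-\tfrac1n(1+|z-y_n|^2)\qquad\text{for all }z .
\]
Choose them so that $|y_1|\ge3$ and $|y_{n+1}|\ge|y_n|+n+2$, and put $\psi(y)=-\eta\sum_n(1-|y-y_n|)_+$. The summands have disjoint supports, so $\psi$ is $\eta$-Lipschitz and bounded by $\eta$. The function $\tilde f=f+\psi$ equals $f$ on $\ball_1$ and is at least $S_1/2$ elsewhere. Thus it satisfies Assumption~\ref{ass:f}.

For $j\ne n$, the ball $\ball_1(y_j)$ is at distance at least $n$ from $y_n$. Hence
\[
\tilde f(z)\ge f(y_n)-\tfrac2n(1+|z-y_n|^2)\qquad\text{for }z\notin\ball_1(y_n).
\]
By uniform continuity, there is $s_0>0$, independent of $n$, such that $\tilde f\le f(y_n)-\eta/2$ on $\ball_{s_0}(y_n)$. Let $n\ge16\alpha$ and $x\in\ball_2(y_n)$. Splitting the integral at $\ball_1(y_n)$ and using Lemma~\ref{lem:basic}(i), we find that the mean-field map of $\tilde f$ satisfies
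\[
|\T_\alpha(x)-y_n|\le1+\frac{\E\big[(|G|+2)\,e^{(1+(|G|+2)^2)/8}\big]}{\omega(s_0)\,e^{\alpha\eta/2-2}} .
\]
The expectation is finite, so the right-hand side is at most $\frac32$ for all large $\alpha$.
\end{proof}

\subsection{Finite-Sample Analysis}
\subsubsection{Results under Assumption~\ref{ass:f} Alone}

\begin{lemma}[One sampled step]\label{lem:step}
Let Assumption~\ref{ass:f} hold, and let $\epsilon\in(0,1]$, $|x|\le r$ and $\alpha\ge\alpha^\star(r,\epsilon)$. Then
\[
\Pb\big(|\hT_{\alpha,N}(x)|>\epsilon\big)\le2\exp\big(-\tfrac18Np_\epsilon e^{-r^2/2}\big).
\]
\end{lemma}
\begin{proof}
Put $q=p_\epsilon e^{-r^2/2}$ and $S=S_{\epsilon/2}$. By Lemma~\ref{lem:basic}(i) and the Chernoff bound, at least $Nq/2$ samples lie in $\ball_{s_\epsilon}$, except with probability $e^{-Nq/8}$. The average $\frac1N\sum_i|G_i|$ has mean at most $\sqrt d$ and is an $N^{-1/2}$-Lipschitz function of $(G_i)_i$. By Gaussian concentration, it is at most $\sqrt d+1$, except with probability $e^{-N/2}$. When both events occur, we treat the samples with $|X_i|<\epsilon/2$ separately and obtain from \eqref{eq:astar}
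\[
|\hT_{\alpha,N}(x)|\le\frac\epsilon2+\frac{e^{-\alpha S}N(r+\sqrt d+1)}{e^{-\alpha S/2}Nq/2}\le\epsilon .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:semi}]
Since $8\sqrt e<14$, Lemma~\ref{lem:step} and \eqref{eq:newN} show that a step from any point of $\ball_1$ misses $\ball_\epsilon$ with probability at most $\delta/(2K)$. If $|\hat x_0|>1$, then the first step misses $\ball_\rho$ with probability at most $\delta/2$, and $\rho\le\min\{1,\rho|\hat x_0|\}$. The claim follows from the Markov property by summing over the time of the first miss.
\end{proof}

For later use, we record another consequence of applying Lemma~\ref{lem:step} twice. If $\alpha\ge\max\{\alpha^\star(r,1),\alpha^\star(1,\epsilon)\}$, then
\begin{equation}\label{eq:finish}
\Pb(|\hat x_{k+2}|>\epsilon)\le\Pb(|\hat x_k|>r)+4e^{-cp_\epsilon N},
\end{equation}
where $c$ depends only on $f$ and $r$.

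\begin{proof}[Proof of Proposition~\ref{prop:lower}]
Use the same Gaussian vectors for all $\alpha$. Let $y_0=\hat x_0$, and let $y_{j+1}$ be the best of the $N$ samples around $y_j$. The level sets of $f$ are null sets, so the best sample is almost surely unique. Since $f$ is continuous, induction shows that $\hat x_k\to y_k$ almost surely as $\alpha\to\infty$. As $\ball_\epsilon$ is closed, the hypothesis gives $\Pb(|y_k|\le\epsilon)\ge1-\delta$.

For every $x$ we have $\gamma_x(\ball_\epsilon)\le(2\epsilon)^d(2\pi)^{-d/2}\le\epsilon^d$. Thus $\delta\ge(1-\epsilon^d)^N\ge e^{-2N\epsilon^d}$, which is the second bound.

For the first bound, let $M_j$ be the largest first coordinate of the $N$ Gaussian vectors of step $j\ge0$. It dominates the maximum over the first two vectors, which has mean $\pi^{-1/2}>\frac12$. By the strong law of large numbers, there is a universal $C_0$ such that, with probability at least $\frac78$,
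\[
\sum_{i<j}M_i\ge j/2-C_0\qquad\text{for all }j\ge0 .
\]
Put $r_0=C_0+1$ and $u=r-r_0\ge0$. Except with probability $N\sum_je^{-(u+j/2)^2/2}\le4Ne^{-u^2/2}$, all Gaussian vectors of every step $j$ have first coordinate greater than $-(u+j/2)$. On $\{y^{(1)}>1\}$, the objective is a decreasing function of $y^{(1)}$. So when both events occur, induction shows that $y_j^{(1)}=r+\sum_{i<j}M_i$ and that all samples lie in this half-space. In particular $|y_k|>1$. Hence $\frac12\le\frac18+4Ne^{-u^2/2}$, which gives $N\ge\frac1{11}e^{u^2/2}$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:cooling}]
Define $\varrho_0=0$, $N_k=\lceil e^{\alpha_k+2\varrho_k^2}\rceil$ and $\varrho_{k+1}=\varrho_k+k+2\sqrt{\log N_k}$. Since $\E e^{|G|^2/4}=2^{d/2}$, step $k$ is longer than $k/2+2\sqrt{\log N_k}$ with probability at most $2^{d/2}e^{-k^2/16}$. By the Borel--Cantelli lemma, almost surely $|\hat x_k|\le\varrho_k$ for all large $k$.

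We use the following bound of \citet[Section~4]{fb}, valid for all $x$ and $t>0$:
\[
\Pb\big(|\hT_{\alpha,N}(x)-\T_\alpha(x)|>t\big)\le\frac4{NZ_\alpha(x)}\Big(1+\frac{\trace\Cov(P_x)}{t^2}\Big).
\]
Here $\trace\Cov(P_x)\le d/Z_\alpha(x)$. Choose $s$ with $f\le\frac12$ on $\ball_s$. For $|x|\le\varrho_k$, Lemma~\ref{lem:basic}(i) gives $N_kZ_{\alpha_k}(x)^2\ge\omega(s)^2e^{\varrho_k^2}$. The error $\xi_k=\hat x_{k+1}-\T_{\alpha_k}(\hat x_k)$ therefore satisfies, for $k\ge1$,
\[
\Pb\big(|\hat x_k|\le\varrho_k,\ |\xi_k|>1/k\big)\le8dk^2\omega(s)^{-2}e^{-\varrho_k^2}.
\]
This is summable, because $\varrho_k\ge k-1$. So $\sum_k|\xi_k|^2<\infty$ almost surely, and Lemma~\ref{lem:suff} applies.
\end{proof}

\subsubsection{Radial Descent}
Far from the minimiser, $\hT_{\alpha,N}$ need not be close to $\T_\alpha$. We therefore estimate the normalised weights $w_i=e^{-\alpha f(X_i)}/\sum_je^{-\alpha f(X_j)}$ directly. A sample receives little weight if a better one is likely to be drawn.

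\begin{lemma}[Expected weights]\label{lem:weights}
Let $N\ge2$, $\eta>0$ and $p(y)=\gamma_x(\{f\le f(y)-\eta\})$. For every Borel function $h\ge0$ that vanishes where $p=0$,
\[
\E\sum_iw_ih(X_i)\le\int_{\{p>0\}}\frac{2h(y)}{p(y)}\Big(e^{-Np(y)/4}+e^{-\alpha\eta}\Big)\phi(y-x)\,\mathrm dy .
\]
\end{lemma}
\begin{proof}
Condition on $X_1=y$ and write $p=p(y)>0$. The number $J$ of other samples with $f(X_j)\le f(y)-\eta$ is binomial with parameters $N-1$ and $p$, and
\[
w_1\le\frac1{1+e^{\alpha\eta}J}\le\one_{\{J=0\}}+\frac{2e^{-\alpha\eta}}{1+J}.
\]
We have $\E(1+J)^{-1}\le(Np)^{-1}$ and $\Pb(J=0)\le e^{-Np/2}\le2(Np)^{-1}e^{-Np/4}$. Multiply by $Nh(y)$ and integrate.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:radial}]
We may assume that $R\ge1$. Put
\[
\theta=s/4,\qquad\Lambda=\min\{\alpha,\sqrt{\log N}\},\qquad W(y)=\big(e^{\theta|y|}-e^{\theta R}\big)_+,\qquad R_1=R+\theta^{-1}\log2 .
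\]
All constants below depend only on $f$. For bounded $N$ the claim is trivial if $C$ is large. We may thus assume that $\Lambda$ exceeds any given constant, in particular $\Lambda\ge1$, and that $\alpha\ge\alpha^\star(R_1,1)$.

\emph{Step 1: Points that make no progress are dominated.} Fix $x$ and $v>0$, and let $U=\{y:|y|>\max\{R,|x|-v\}\}$. For $y\in U\setminus\{x\}$, write $u=y-x$ and $e=y/|y|$. Then $\langle u,e\rangle\ge|y|-|x|>-v$. By (RD), we have $f\le f(y)-\eta$ on the ball of radius $s/2$ around $z'=y-\ell e-\frac s2\frac u{|u|}$, and
\[
|z'-x|^2\le|u|^2+2\ell v-s|u|+(\ell+s)^2 .
\]
By Lemma~\ref{lem:basic}(i),
\begin{equation}\label{eq:plower}
p(y)\ge c\exp\big(-|u|^2/2+2\theta|u|-\ell v\big).
\end{equation}
Lemma~\ref{lem:weights} now gives
\[
\mathcal I:=\E\sum_iw_i\one_U(X_i)e^{\theta|X_i-x|}\le Ce^{\ell v}\int_Ue^{-\theta|u|}\big(e^{-Np(y)/4}+e^{-\eta\Lambda}\big)\,\mathrm dy .
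\]
If $|u|\le\Lambda$, then \eqref{eq:plower} and $N\ge e^{\Lambda^2}$ give $e^{-Np(y)/4}\le4/(Np(y))\le Ce^{\ell v-\Lambda/2}$. The integral of $e^{-\theta|u|}$ over $\{|u|>\Lambda\}$ is at most $Ce^{-\theta\Lambda/2}$. Hence $\mathcal I\le C_1e^{2\ell v-c_1\Lambda}$ with $c_1=\min\{\frac12,\frac\theta2,\eta\}$. We choose $v=c_1\Lambda/(2\ell+\theta)$, so that $\mathcal I\le C_1e^{-\theta v}$.

\emph{Step 2: Drift.} The function $W$ is convex. It is at most $e^{\theta(|x|-v)}$ outside $U$, and $W(y)\le e^{\theta|x|}e^{\theta|y-x|}$ everywhere. By Step~1,
\[
\E W(\hT_{\alpha,N}(x))\le\E\sum_iw_iW(X_i)\le(1+C_1)e^{-\theta v}e^{\theta|x|}.
\]
If $|x|>R_1$, then $e^{\theta|x|}\le2W(x)$. For large $\Lambda$, the right-hand side is then at most $e^{-\theta v/2}W(x)$, and $e^{-\theta v/2}\le\frac12$. If $|x|\le R_1$, we use that $W$ vanishes on $\ball_1$ and that $W(\hT_{\alpha,N}(x))^2\le\sum_ie^{2\theta|X_i|}$. The Cauchy--Schwarz inequality and Lemma~\ref{lem:step} give $\E W(\hT_{\alpha,N}(x))\le(CNe^{-cN})^{1/2}$. Altogether,
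\[
\E W(\hT_{\alpha,N}(x))\le e^{-\theta v/2}W(x)+Ce^{-cN}\qquad\text{for all }x .
\]

\emph{Step 3: Conclusion.} We iterate this inequality. Since $W\ge1$ outside $\ball_{R_1}$,
\[
\Pb(|\hat x_k|>R_1)\le\E W(\hat x_k)\le e^{\theta|\hat x_0|-k\theta v/2}+Ce^{-cN}.
\]
As $v$ is a fixed multiple of $\Lambda$ and $p_\epsilon\le1$, the claim follows from \eqref{eq:finish}.
\end{proof}

\subsubsection{General Descent}
In this part $\alpha$ is fixed and $\T=\T_\alpha$. Constants may depend on $f$ and $\alpha$, but not on $x$ or $N$.

\begin{lemma}[Uniform noise bounds]\label{lem:noise}
Let Assumption~\ref{ass:f} and \eqref{eq:coarse} hold. There are $B,B'\ge1$ such that $\nabla\T$ is $B$-Lipschitz in operator norm and, for all $x$ and $N$, with $\xi=\hT_{\alpha,N}(x)-\T(x)$,
\[
|\T(x)-x|\le B,\qquad\E|\xi|^2\le B/N,\qquad\E e^{2B|\xi|}\le1+B'/\sqrt N .
\]
\end{lemma}
\begin{proof}
The weight $\zeta(G)=e^{-\alpha(f(x+G)-f(x))}$ satisfies $|\log\zeta(G)|\le\alpha L(1+|G|)$. So for all real $j$ and $t$, the expectation $\E[\zeta(G)^je^{t|G|}]$ is bounded above and away from zero, uniformly in $x$. In particular, the moments of $P_x$ about $x$ are uniformly bounded. By Lemma~\ref{lem:basic}(iv), this gives the claims on $\T$ and $\nabla\T$.

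Write $\xi=\bar A/\bar\zeta$, where $\bar\zeta=\frac1N\sum_i\zeta(G_i)$ and $\bar A=\frac1N\sum_i\zeta(G_i)(x+G_i-\T(x))$. The summands of $\bar A$ are independent and centred with uniformly bounded fourth moments, so $\E|\bar A|^4\le C/N^2$. By convexity, $\E\bar\zeta^{-4}\le\E\zeta(G)^{-4}\le C$. The Cauchy--Schwarz inequality gives $\E|\xi|^2\le C/N$, and we can now fix $B$. By convexity again,
\[
e^{4B|\xi|}\le e^{4B^2}\,\bar\zeta^{-1}\,\frac1N\sum_i\zeta(G_i)e^{4B|G_i|},
\]
which has uniformly bounded mean by Cauchy--Schwarz. The last claim follows from $e^t\le1+te^t$ and one more use of Cauchy--Schwarz.
\end{proof}

From now on, assume the hypotheses of Theorem~\ref{thm:general} and put $R_1=R+4d$. Let $\bar\alpha$ be the larger of $\alpha^\star(R_1,1)$ and the threshold of Lemma~\ref{lem:unstable} for $b=4d$, and let $\alpha\ge\bar\alpha$. Put $\varrho=1/(2B)$, $m=\lceil\log_2N\rceil$ and $\xi_k=\hat x_{k+1}-\T(\hat x_k)$.

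To show that the chain does not stall, we compare two nearby starting points, as \citet{jin} do for perturbed gradient descent. No added perturbation is needed here, because $N$ samples cannot reliably distinguish two centres at distance $\mathcal O(N^{-1/2})$.

\begin{lemma}[Escape]\label{lem:escape}
There is $q>0$ such that, for all large $N$ and all $|x|\ge R_1$, the chain started at $x$ leaves $\ball_\varrho(x)$ within $m$ steps with probability at least $q$.
\end{lemma}
\begin{proof}
If $|\T(x)-x|\ge1$, the first step leaves the ball with probability at least $1-4B/N$. Otherwise, Lemma~\ref{lem:unstable} shows that $H=\nabla\T(x)$ has trace at least $7d^2$. Let $\lambda_1\le\dots\le\lambda_d$ be its eigenvalues, and put $\lambda_0=0$. Then $\lambda_d\ge7d$, so $\lambda_{j+1}-\lambda_j\ge7$ for some $0\le j<d$. Let $\Pi$ be the orthogonal projection onto the eigenspaces of $\lambda_{j+1},\dots,\lambda_d$, and let
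\[
D(v)=|\Pi v|-|v-\Pi v| .
\]
This function is $2$-Lipschitz, and $D(v)\le|v|$. If $D(v)\ge0$ and $E$ is a matrix of norm at most $\frac12$, then $|v|\le2|\Pi v|$ and
\begin{equation}\label{eq:cone}
D((H+E)v)\ge7|\Pi v|-|v|\ge4D(v).
\end{equation}

Put $h=5\sqrt{B/N}$, and let $N$ be so large that $h\le\varrho$. Run a second, independent chain $(\hat x_k')$, with errors $\xi'_k$, from $x'=x+he$, where $e$ is a unit vector in the range of $\Pi$. By Chebyshev's inequality, the event
\[
|\xi_k|,|\xi_k'|\le2^{k-1}h\qquad\text{for all }k\ge0
\]
has probability at least $1-\frac2{25}\sum_{k\ge0}4^{1-k}>\frac12$. Suppose that it occurs and that both chains stay in $\ball_\varrho(x)$ up to time $m$. For $k<m$, the difference $v_k=\hat x_k'-\hat x_k$ satisfies
\[
v_{k+1}=(H+E_k)v_k+\xi'_k-\xi_k,\qquad\|E_k\|\le B\varrho=\tfrac12 .
\]
We have $D(v_0)=h$. If $D(v_k)\ge2^kh$, then \eqref{eq:cone} gives $D(v_{k+1})\ge4\cdot2^kh-2\cdot2^kh=2^{k+1}h$. Hence $2\varrho\ge|v_m|\ge2^mh\ge5\sqrt N$, a contradiction.

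Let $\pi$ and $\pi'$ be the probabilities that the respective chains lie outside $\ball_\varrho(x)$ at some time in $\{1,\dots,m\}$. We have shown that $\max\{\pi,\pi'\}\ge\frac14$. Given the first batch of samples, the two chains have the same law from time $1$ on. The laws of that batch are $\gamma_x^{\otimes N}$ and $\gamma_{x'}^{\otimes N}$, and the density of the second with respect to the first has second moment $e^{Nh^2}=e^{25B}$. By Cauchy--Schwarz, $(\pi')^2\le e^{25B}\pi$. In either case, $\pi\ge e^{-25B}/16$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:general}]
As before, we may assume that $N$ is large. The function $V=-\log Z_\alpha$ is nonnegative, and it is $B$-Lipschitz by Lemmas~\ref{lem:basic}(iv) and~\ref{lem:noise}. Start the chain at $x$, and put $g_k=\T(\hat x_k)-\hat x_k$ and $\Xi=\sum_{k<m}|\xi_k|$. Lemma~\ref{lem:basic}(iii), applied at $\hat x_k$ with $x'=\T(\hat x_k)$, gives
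\begin{equation}\label{eq:block}
V(\hat x_j)\le V(x)-\frac12\sum_{k<j}|g_k|^2+B\,\Xi\qquad\text{for }j\le m .
\end{equation}
By Lemma~\ref{lem:noise} and successive conditioning, $\E\,\Xi\le m\sqrt{B/N}$ and $\E e^{2B\Xi}\le1+Cm/\sqrt N\le2$.

Let $|x|>R_1$. By Lemma~\ref{lem:escape} and Markov's inequality, with probability at least $q/2$ the chain leaves $\ball_\varrho(x)$ within $m$ steps and $\Xi\le\varrho/2$. On this event $\sum_{k<m}|g_k|\ge\varrho/2$, and so $\sum_{k<m}|g_k|^2\ge\varrho^2/(4m)$. Since $m^2/\sqrt N\to0$, we obtain for large $N$
\[
\E e^{V(\hat x_m)-V(x)}\le\E e^{B\Xi}-\frac q2\big(1-e^{-\varrho^2/(8m)}\big)\le1-\frac cm .
\]
Put $W=e^V\one_{\R^d\setminus\ball_{R_1}}$. If $|x|\le R_1$, then Lemma~\ref{lem:step} gives $\Pb(|\hat x_m|>R_1)\le2me^{-cN}$. With \eqref{eq:block} and Cauchy--Schwarz, this yields $\E W(\hat x_m)\le Ce^{-cN}$. Hence, for every starting point $x$,
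\[
\E W(\hat x_m)\le(1-c/m)W(x)+Ce^{-cN}.
\]
Write $k=j+nm$ with $0\le j<m$. By \eqref{eq:block}, $\E W(\hat x_j)\le2e^{V(0)+B|\hat x_0|}$. Since $W\ge1$ outside $\ball_{R_1}$, iterating $n$ times gives
\[
\Pb(|\hat x_k|>R_1)\le C\exp\big(B|\hat x_0|-ck/m^2\big)+Cme^{-cN}.
\]
The bound of the theorem follows from \eqref{eq:finish}.

For the converse, $f+\psi$ is Lipschitz, so Lemma~\ref{lem:noise} applies to it. For large $\alpha$, start the chain at a point $y$ as in Theorem~\ref{thm:fixed}(ii) with $|y|>3$. Each step from $\ball_2(y)$ leaves this ball with probability at most $4B/N$. Take $\epsilon=1$ and $k=\lfloor\sqrt N\rfloor$, and let $N\to\infty$. The left-hand side of the bound tends to $1$, while its right-hand side tends to $0$.
\end{proof}

\subsection{Details for Section~\ref{sec:oc}}
\begin{proof}[Proof of Corollary~\ref{cor:oc}]
A function of the form \eqref{eq:oc} has quadratic growth. If it is continuous with a unique minimiser, then Assumption~\ref{ass:f} follows by compactness. The form \eqref{eq:oc} is preserved by our normalisation, since affine terms can be absorbed into $b$. Let $\lambda_-$ and $\lambda_+$ be the extreme eigenvalues of $H$, and take $\ell=1$ and $s=\lambda_-/(2\lambda_+)$. For $y\ne0$ and $y'=y-y/|y|+u$ with $|u|\le s$, we have $|y'-y|\le2$ and
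\[
f(y')-f(y)\le-2\lambda_-|y|+2\lambda_+s|y|+4\lambda_++3L=-\lambda_-|y|+4\lambda_++3L .
\]
So (RD) holds with $\eta=1$ and $R=(4\lambda_++3L+1)/\lambda_-$. Theorems~\ref{thm:fixed}(i) and~\ref{thm:radial} now apply.
\end{proof}

\end{document}
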